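# Optimal Information-Theoretic Bounds on the Distribution of the Transductive Generalization Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu bound the mean and the second moment of the transductive generalization gap by the range of the loss and the mutual information between the split and the hypothesis. We replace the range by a multiscale complexity of the output hypothesis and bound the whole distribution of the absolute gap. The bound holds for all training and test sizes, with no boundedness or moment assumption on the loss. We also prove a converse for every algorithm: some algorithm with the same output distribution and no more mutual information attains the bound at all tail levels simultaneously, up to universal constants. This gives the optimal form of the second-moment bound, of every other absolute moment bound, and of the high-probability bound.

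## 1 Introduction

A transductive learner receives $n=m+u$ fixed instances, sees the labels of $m$ randomly chosen ones, and predicts the other $u$. Let $Z$ be the random permutation that defines the split, $W$ the output hypothesis, and $\mathcal E$ the test error minus the training error. Put $\alpha=1/m+1/u$. For losses in $[0,B]$, the main theorem of Tang and Liu [18, Theorem 1] states that

$$|\mathbb E\,\mathcal E|\le\sqrt{\tfrac12C_{m,u}\,\alpha\,I(Z;W)},\tag{1}$$

$$\mathbb E\,\mathcal E^2\le C_{m,u}\,\alpha\,\big(I(Z;W)+\log3\big),\tag{2}$$

where $B^2\le C_{m,u}\le3B^2$.

These bounds charge every nat of information at the full range $B$, even when that information barely changes the loss. A better constant cannot remove this defect. We therefore ask for the best bound that follows from the loss function, the output distribution $P_W$ and $I(Z;W)$.

Recent work answers questions of this kind for the *mean* of a Gaussian or Rademacher process at a random index [9, 10, 11]. The largest mean does not determine the largest second moment, as Section 4.3 shows. Those results thus leave open the optimal form of Eq. (2) and of tail bounds.

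In this paper, we answer the question for the distribution of $|\mathcal E|$. Our contributions are as follows.

- We bound every tail probability of the gap for arbitrary $m$, $u$ and loss (Theorem 1). Up to a universal constant, this implies Eq. (2), and Eq. (1) when $I(Z;W)\ge1$. It can be smaller than both by a power of the sample size.
- We prove a matching lower bound for every algorithm (Theorem 2). The resulting moment and high-probability bounds are optimal, with constants independent of the moment order and the confidence level.
- For comparable $m$ and $u$, we express the largest possible moments by a formula in $P_W$ and the mutual information alone (Theorem 3).

## 2 Related Work

**Information-theoretic Generalization Theory.** Mutual information bounds originate in [14, 20]. We use supersamples [15, 18], loss differences [19] and the information density [7]. Chaining was combined with PAC-Bayesian bounds in [2] and with mutual information in [1, 5]. Our upper bound follows the PAC-Bayesian chaining idea of [2]. Lu et al. [12] obtain exact identities for the zero-one loss from samplewise information. Those quantities use more than $P_W$ and $I(Z;W)$, so they lie outside our optimality statement.

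**Two-sided Bounds for Stochastic Processes.** Expected suprema were characterized by Talagrand [16] for Gaussian processes and by Bednorz and Latała [3] for Rademacher processes. Two recent works are closest to ours. J. Liu [10] characterizes the largest mean of a Gaussian process at an index with prescribed law and bounded mutual information (see also [9, 23]). Liu and Zadik [11] treat the Rademacher mean without the information constraint. We borrow random codebooks from [10], and the capped distortion and its multiscale decomposition from [17, 11]. Pointwise upper envelopes appear in [21, 8]. To our knowledge, matching bounds for moments and tails under an information constraint are new even for Rademacher processes.

**Transductive Learning Generalization Theory.** Other approaches use Rademacher complexity [6], PAC-Bayesian analysis [4] and local complexity [22]. Theorem 2 shows that, up to universal constants, our bound is no larger than any bound on $|\mathcal E|$ that holds uniformly over the hypothesis class.

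## 3 Preliminaries

### 3.1 Notations

Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. We write $\|\cdot\|_1,\|\cdot\|_2$ for vector norms and $\|\cdot\|_{L^q}$ for norms of random variables. The uniform distribution on sign vectors is $\pi$. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.2 Transductive Learning

We use the setting of [18]. The set $D=\{z_1,\dots,z_n\}$ is fixed, $Z$ is a uniform permutation of $[n]$, and its first $m$ entries index the training set. An algorithm is any Markov kernel $P_{W|Z}$ into a standard Borel space, and it may depend on $D$. The loss $\ell$ is real-valued and measurable. The gap is

$$\mathcal E=\mathcal E(W,Z)=\frac1u\sum_{i>m}\ell(W,z_{Z_i})-\frac1m\sum_{i\le m}\ell(W,z_{Z_i}).$$

Let $k=m\wedge u$, so that $1\le\alpha k\le2$. Let $T$ index the smaller side of the split, taken to be the training side if $m=u$. Define the centered loss vector by $L_i=\ell(W,z_i)-\frac1n\sum_j\ell(W,z_j)$, and write $L(A)=\sum_{i\in A}L_i$. Then $|\mathcal E|=\alpha|L(T)|$.

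We denote by $\mathcal E'=\mathcal E(W,Z')$ the gap on an independent split $Z'$. The variance formula for sampling without replacement gives

$$\mathbb E\,\mathcal E'^2=\frac{\alpha}{n-1}\,\mathbb E\|L\|_2^2.\tag{3}$$

## 4 Optimal Generalization Bounds for Transductive Learning

### 4.1 Establishing Upper Bounds by Pointwise Complexity

We first pair the smaller side of the split with part of the larger side. For $m=u$, this is a version of the transductive supersample of [18].

**Definition 1 (Paired Supersample).** *Given $(Z,W)$, draw independently a uniform ordering $A_1,\dots,A_k$ of $T$, a uniform sequence $A_1',\dots,A_k'$ of distinct indices outside $T$, and signs $\epsilon\sim\pi$. Set $\widetilde Z_i=(A_i,A_i')$ if $\epsilon_i=1$, and $\widetilde Z_i=(A_i',A_i)$ otherwise. The loss differences are*
$$\Delta_i=\ell(W,z_{\widetilde Z_{i,1}})-\ell(W,z_{\widetilde Z_{i,2}}),\qquad i\in[k].$$

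The tuple $(A,A')$ is uniform among $2k$-tuples of distinct indices, so $\epsilon$ is independent of $\widetilde Z$. By data processing,

$$I(\widetilde Z;W)+I(\epsilon;\Delta|\widetilde Z)\le I(\widetilde Z,\epsilon;W)\le I(Z;W).\tag{4}$$

**Definition 2 (Pointwise Complexity).** *For a vector $x$, a law $\mu$ on vectors of the same dimension, $t>0$ and $r\ge0$, define*

$$\rho_t(x)=\sum_i1\wedge\frac{x_i^2}{t^2},\qquad h_t^\mu(x)=-\log\int e^{-\rho_t(x-y)}\mu(dy),$$

$$N(x,r)=\int_0^\infty r\wedge\rho_t(x)\,dt,\qquad\Phi_\mu(x,r)=\int_0^\infty r\wedge\big(h^\mu_t(x)-1\big)_+\,dt,$$

$$\lambda_\mu(x)=\sup\big\{j\in\mathbb N:\ \mu\{y:N(y,j)\ge N(x,j)\}\le e^{-j}\big\}.$$

*Let $\eta-1$ be an independent standard exponential variable. The pointwise complexity is*

$$\Gamma_\mu(x,r)=\Phi_\mu(x,r)+N\big(x,\ \eta+(r\wedge\lambda_\mu(x))\big).$$

Here $h_t^\mu(x)$ measures the information needed to locate $x$ at resolution $t$. The main term $\Phi_\mu$ charges each resolution the smaller of this amount and the budget $r$. The quantity $N(x,a)$ is the size of the Rademacher sum $\langle\epsilon,x\rangle$ at tail level $e^{-a}$. The logarithmic rank $\lambda_\mu$ accounts for rare vectors of unusually large size, and it has exponential tails under $\mu$.

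For a possibly random budget $r\ge0$, put

$$\Psi(r)=|\mathcal E'|+\alpha\,\Gamma_{P_{\Delta|\widetilde Z}}(\Delta,r).$$

**Theorem 1.** *For any $m,u\ge1$, loss and algorithm, let*
$$r^*=\Big(\log\big(2^kP_{\epsilon|\Delta,\widetilde Z}(\epsilon)\big)-1\Big)_+.$$
*Then $\mathbb E\,r^*\le I(Z;W)$, and for all $s>0$,*

$$\mathbb P\{|\mathcal E|>245s\}\le14\,\mathbb P\{\Psi(r^*)>s\}.\tag{5}$$

To compare with [18], suppose that $\ell\in[0,B]$. Then $h_t\le4kB^2/t^2$ and $\rho_t(\Delta)\le kB^2/t^2$. Since $\int_0^\infty r\wedge(a/t^2)\,dt=2\sqrt{ar}$,

$$\Psi(r)\le|\mathcal E'|+6B\sqrt{2\alpha(\eta+r)}.\tag{6}$$

Eqs. (3), (5) and (6) give $\mathbb E\,\mathcal E^2\le CB^2\alpha(I(Z;W)+1)$. Thus Eq. (2) is what remains after the complexity is replaced by its worst-case value.

Our numerical constants are larger than those of Eqs. (1) and (2), so those inequalities remain preferable when Eq. (6) is tight. For $I(Z;W)<1$, Eq. (1) also captures cancellation in the signed mean, which a bound on $|\mathcal E|$ cannot see.

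### 4.2 Establishing Matching Lower Bounds

Let $\mathcal A(P,R)$ be the set of algorithms with output distribution $P$ and mutual information at most $R$.

**Theorem 2.** *Fix any $m,u\ge1$, loss and algorithm. Let $r\ge0$ be any random variable, on a possibly enlarged probability space, with $\mathbb E\,r\le I(Z;W)$. There is an algorithm in $\mathcal A(P_W,I(Z;W))$ whose gap $\mathcal E^\circ$ satisfies, for all $s>0$ simultaneously,*

$$\mathbb P\{|\mathcal E^\circ|>s/C\}\ge\frac1C\,\mathbb P\{\Psi(r)>s\}.\tag{7}$$

The data, the loss and the output distribution are all prescribed in Theorem 2. Only the dependence of the hypothesis on the split is changed. The main step of the proof uses the dual potentials of an optimal assignment to turn a lower bound on an expected supremum into a lower bound that holds with constant probability.

### 4.3 Optimal Moment and High-Probability Bounds

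For $q\ge1$, define

$$\mathfrak B_q=\sup_{r\ge0,\ \mathbb Er\le I(Z;W)}\|\Psi(r)\|_{L^q},\qquad\mathcal G_q(P,R)=\sup_{\mathcal A(P,R)}\|\mathcal E\|_{L^q}.$$

By definition, $\mathcal G_q(P,R)$ is the smallest moment bound valid for all algorithms in $\mathcal A(P,R)$.

**Corollary 1.** *For every algorithm and every $q\ge1$,*

$$\|\mathcal E\|_{L^q}\le C\,\mathfrak B_q\qquad\text{and}\qquad\mathfrak B_q\le C\,\mathcal G_q(P_W,I(Z;W)).$$

The case $q=2$ is the optimal form of Eq. (2). No valid bound that depends only on the loss, $P_W$ and an upper bound on $I(Z;W)$ can beat it by more than a universal factor, on any instance.

For the next result, write $Q_\delta(Y)=\inf\{s\ge0:\mathbb P\{Y>s\}\le\delta\}$.

**Corollary 2.** *For $\delta\in(0,1)$, let $Q=Q_\delta\big(\Psi(I(Z;W)/\delta)\big)$. Then $|\mathcal E|\le245Q$ with probability at least $1-28\delta$. Conversely, some algorithm in $\mathcal A(P_W,I(Z;W))$ has $|\mathcal E^\circ|\ge Q/C$ with probability at least $\delta/C$.*

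When $m$ and $u$ are comparable, the supersample can be removed.

**Theorem 3.** *Let $\mu$ be the law of $L\in\mathbb R^n$ under $W\sim P$. For $q\ge1$ and $R\ge0$, put $\mathfrak F_q=\sup_{r\ge0,\,\mathbb Er\le R}\|\Gamma_\mu(L,r)\|_{L^q}$. Then*

$$\frac{\mathfrak F_q}{C\max\{m,u\}}\le\mathcal G_q(P,R)\le\frac{C\,\mathfrak F_q}{\min\{m,u\}}.$$

The following example shows why a characterization of the mean is not enough. Let $pk$ be an integer with $0<p<1$, and consider two laws for $X$:

- $X$ is uniform on $\{\pm1\}^k$ with probability $p$, and zero otherwise.
- $X$ is uniform on $\{\pm1\}^{pk}\times\{0\}^{k-pk}$.

Both have $\mathbb E\|X\|_1=\mathbb E\|X\|_2^2=pk$. Under $I(\epsilon;X)\le R$, the Donsker-Varadhan inequality therefore gives $\mathbb E\langle\epsilon,X\rangle\le pk\wedge\sqrt{2pkR}$. For both laws this is attained within a factor $\sqrt2$: let each nonzero coordinate copy its sign with correlation $\theta=1\wedge\sqrt{R/(pk)}$, at a cost of at most $\theta^2$ nats. Yet at $R=pk$ exact copying is allowed, and the largest second moments are $pk^2$ and $p^2k^2$.

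## 5 Applications

We give two cases in which the complexity is easy to estimate.

### 5.1 Semi-supervised Learning with Few Hard Examples

Suppose that only a few instances, such as those near a cluster boundary, can incur a large loss.

**Proposition 1.** *If $0\le\ell(w,z_i)\le Bi^{-\theta}$ for all $w$ and $i$, where $1/2<\theta<1$, then*
$$\mathbb E\,\mathcal E^2\le C_\theta B^2\alpha^2\big(1+I(Z;W)\big)^{2-2\theta},$$
*where $C_\theta$ depends only on $\theta$.*

Compared with Eq. (2), the factor $\alpha$ is squared and the dependence on the information is sublinear.

### 5.2 Transductive Graph Learning

In node-level tasks, the loss vector may be close to a low-dimensional space, such as the span of the lowest Laplacian eigenvectors.

**Proposition 2.** *Suppose that $\ell\in[0,B]$ and that every vector $(\ell(w,z_i))_{i\le n}$ is within sup-norm distance $\beta$ of a fixed subspace of dimension $d\ge1$. Then*
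$$\mathbb E\,\mathcal E^2\le C\alpha\big(B^2d+\beta^2I(Z;W)\big).$$

For fixed $d$, $\beta=B/\sqrt k$ and $I(Z;W)$ of order $k$, this gives $O(B^2/k)$, whereas Eq. (2) gives only $O(B^2)$.

## 6 Conclusion

We have bounded the distribution of the transductive gap in a way that is optimal, up to universal constants, for every output distribution and information budget. It remains open to find sharp constants and to remove the supersample for very unbalanced splits.

## References

[1] A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8:863–889, 2007.

[3] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180:1167–1203, 2014.

[4] L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian theory for transductive learning. *AISTATS*, 2014.

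[5] Y. Chu and M. Raginsky. A unified framework for information-theoretic generalization bounds. arXiv:2305.11042, 2023.

[6] R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *COLT*, 2007.

[7] F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. *IEEE Journal on Selected Areas in Information Theory*, 1(3), 2020.

[8] H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.

[9] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[10] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

[11] J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.

[12] Y. Lu, M. Frey, M. Kuijper, and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.

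[13] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 109:517–522, 1990.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[15] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[16] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.

[17] M. Talagrand. Constructions of majorizing measures, Bernoulli processes and cotype. *GAFA*, 4:660–717, 1994.

[18] H. Tang and Y. Liu. Information-theoretic generalization bounds for transductive learning and its applications. *JMLR*, 25, 2024. arXiv:2311.04561.

[19] Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023.

[20] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

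[21] Y. Xu. Pointwise complexity for Gaussian fields: Upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.

[22] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

[23] Integrated minimum mean-square error and entropic optimal transport. arXiv:2612.49174.

## A Notations and Lemmas

We omit $\mu$ from the notation when it is clear. We use the Donsker-Varadhan inequality $\mathbb E_Qf\le\mathrm{D_{KL}}(Q\|P)+\log\mathbb E_Pe^f$ and Hoeffding's bound $\mathbb E_\pi e^{\langle\epsilon,x\rangle}\le e^{\|x\|_2^2/2}$.

On $\mathbb R^k$, the functions $\rho_t$ and $h_t$ lie in $[0,k]$ and decrease to zero as $t\to\infty$. Hence $N(x,\cdot)$ and $\Phi(x,\cdot)$ are finite, continuous, nondecreasing and concave, and they vanish at zero. In particular, $N(x,\cdot)$ is subadditive and $N(x,ca)\le cN(x,a)$ for $c\ge1$. The definitions also give

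$$\rho_t(x+y)\le2\rho_t(x)+2\rho_t(y),\qquad\int_0^\infty\rho_t(x)\,dt=2\|x\|_1,\qquad N(x,a)\le2\sqrt a\,\|x\|_2,\tag{8}$$

with equality in the last bound at $a=1$. Moreover,

$$\nu\le e^c\mu\quad\Longrightarrow\quad h_t^\nu\ge(h_t^\mu-c)_+.\tag{9}$$

For $X\sim\mu$, a given $j$ satisfies the condition defining $\lambda(X)$ with probability at most $e^{-j}$, by the usual property of p-values. Thus $\lambda(X)$ is almost surely finite and $\mathbb P\{\lambda(X)=j\}\le e^{-j}$. Finally, with $a_s(x)=\sup\{a:N(x,a)\le s\}$,

$$\mathbb P\{N(x,\eta)>s\}=1\wedge e^{1-a_s(x)}.\tag{10}$$

**Lemma 1 (after [13]).** *There is a universal $c_0\in(0,1]$ such that, for all $x$ and $a\ge1$,*
$$\pi\{|\langle\epsilon,x\rangle|>3N(x,a)\}\le2e^{-2a},\qquad\pi\{|\langle\epsilon,x\rangle|\ge c_0N(x,a)\}\ge c_0e^{-a}.$$

*Proof.* Assume $x\ne0$ and put $t=N(x,a)/a$. Since $t(a\wedge\rho_t(x))<N(x,a)$, we have $\rho_t(x)<a$. Let $y$ be $x$ clipped coordinatewise to $[-t,t]$. Then $\|y\|_2^2\le t^2a$ and $\|x-y\|_1\le\int_t^\infty\rho_\tau(x)\,d\tau\le N(x,a)$. Hoeffding's inequality at level $2ta$ gives the first claim.

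Let $K(x,\tau)=\inf_y(\|x-y\|_1+\tau\|y\|_2)$. The main theorem of [13] gives a universal $c\ge1$ with $\pi\{\langle\epsilon,x\rangle\ge K(x,\tau)/c\}\ge e^{-c\tau^2}/c$ for all $\tau>0$. By Eq. (8), $N(x,a)\le4K(x,\sqrt a)\le4\sqrt c\,K(x,\sqrt{a/c})$. Take $\tau=\sqrt{a/c}$. ∎

**Lemma 2.** *Let $M(a)$ be the smallest median of $N(X,a)$ for $X\sim\mu$. For $a\ge1$, we have $\Phi(x,a)\le4N(x,a)+4M(a)$.*

*Proof.* Let $\nu$ be $\mu$ conditioned on $N(\cdot,a)\le M(a)$. By Eq. (9), $(h_t^\mu-1)_+\le h_t^\nu$. Write $\rho=\rho_t(x-Y)$ with $Y\sim\nu$, and let $p=\mathbb P\{\rho>a\}$. We claim that $a\wedge h_t^\nu(x)\le2\mathbb E[a\wedge\rho]$. This is clear if $p\ge1/2$. Otherwise Jensen's inequality gives
$$h_t^\nu(x)\le-\log(1-p)+\mathbb E[\rho\,|\,\rho\le a]\le2p+2\mathbb E[\rho\mathbf 1_{\rho\le a}]\le2\mathbb E[a\wedge\rho].$$
Integrate over $t$ and use Eq. (8). ∎

The next lemma also follows from [11, Theorem 2.2]. We derive it from [3, 16], using an integration argument of [9].

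**Lemma 3.** *There is a universal $C_1$ such that, for every finitely supported $\nu$,*
$$\int_0^\infty\mathbb E_{X\sim\nu}h_t^\nu(X)\,dt\le C_1b,\qquad\text{where }b=\mathbb E_\pi\max_{x\in\operatorname{supp}\nu}\langle\epsilon,x\rangle.$$

*Proof.* By [3, Theorem 1.1], there is a map $x\mapsto\tilde x$ on the support with $\|x-\tilde x\|_1\le Cb$ whose image has Gaussian width at most $Cb$. The majorizing measure theorem [16] then gives a probability measure $\zeta$ such that, for every $x$ in the support,
$$\int_0^\infty f_x(v)\,dv\le Cb,\qquad f_x(v)=\sqrt{-\log\zeta\{y:\|y-\tilde x\|_2\le v\}}.$$

Let $v_t(x)=\min\{v\ge0:f_x(v)\le v/t\}$. Given $X$, draw $V$ from $\zeta$ conditioned on the ball of radius $v_t(X)$ around $\tilde X$. Let $X'$ be a conditionally independent copy of $X$ given $V$. Then $I(X;X')\le I(X;V)\le\mathbb Ev_t(X)^2/t^2$. By Donsker-Varadhan and Eq. (8),
$$\mathbb Eh_t^\nu(X)\le I(X;X')+\mathbb E\rho_t(X-X')\le8\,\mathbb E\rho_t(X-\tilde X)+9\,\mathbb Ev_t(X)^2/t^2.$$

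The first term integrates to at most $Cb$. For the second, $v<v_t(x)$ implies $t>v/f_x(v)$, so
$$\int_0^\infty\frac{v_t(x)^2}{t^2}\,dt\le\int_0^\infty2v\int_{v/f_x(v)}^\infty\frac{dt}{t^2}\,dv=2\int_0^\infty f_x(v)\,dv.\qquad∎$$

## B Proof of Theorem 1

We first treat Rademacher signs.

**Lemma 4.** *For any coupling of $\epsilon\sim\pi$ and $X\sim\mu$, let $f=P_{\epsilon|X}(\epsilon)/\pi(\epsilon)$ and $r=(\log f-1)_+$. Then $\mathbb Er\le I(\epsilon;X)$, and for all $s>0$,*
$$\mathbb P\{|\langle\epsilon,X\rangle|>121s\}\le11\,\mathbb P\{\Gamma(X,r)>s\}.$$

*Proof.* Integrating $f(\log f-1)_+\le f\log f-f+1$ against $\pi\otimes\mu$ gives the first claim. We also have $r\le k$. For any set $F$ of sign vectors and any $a\ge0$,

$$\mathbb P\{\epsilon\in F,\ r\le a\,|\,X=x\}\le e^{a+1}\pi(F).\tag{11}$$

Let $\delta=\mathbb P\{N(X,\eta)>s\}$, which is at most $\mathbb P\{\Gamma(X,r)>s\}$. It suffices to prove

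$$\mathbb P\{|\langle\epsilon,X\rangle|>121s,\ \Gamma(X,r)\le s\}\le10\delta.\tag{12}$$

This is trivial if $\delta>e^{-2}$. If $\delta=0$, then $2\|X\|_1=N(X,k)\le s$ almost surely, and Eq. (12) holds. Otherwise set $\kappa=\lfloor\frac12\log(1/\delta)\rfloor\ge1$. Then $e^{-4\kappa}\le\delta\le e^{-2\kappa}$, and
$$\mathbb P\{N(X,\kappa)>s\}\le e^{\kappa-1}\delta\le e^{-\kappa}.$$

Consequently, $N(x,\kappa)>s$ implies $\lambda(x)\ge\kappa$. If $N(X,r)$ and $N(X,\kappa)$ both exceed $s$, then $\Gamma(X,r)\ge N(X,r\wedge\kappa)>s$. Hence on $\{\Gamma(X,r)\le s\}$ one of the following holds:

- (a) $N(X,r)\le s$.
- (b) $N(X,\kappa)\le s$, $r>\kappa$ and $\Phi(X,r)\le s$.

**Case (a).** Fix $x$ and let $a=a_s(x)$, so that $r\le a$. If $a=\infty$, then $|\langle\epsilon,x\rangle|\le s/2$. If $1\le a<\infty$, Eq. (11) and Lemma 1 give
$$\mathbb P\{|\langle\epsilon,x\rangle|>3s,\ r\le a\,|\,X=x\}\le2e^{1-a}.$$
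If $a<1$, we bound this probability by one. By Eq. (10), case (a) contributes at most $2\delta$.

**Case (b): the chain.** Fix $x$ with $N(x,\kappa)\le s$ and $\Phi(x,\kappa)\le s$. Let $b=b(x)$ be the largest number in $[\kappa,\kappa+k]$ with $\Phi(x,b)\le s$. In case (b), we have $r\le b(X)$.

Put $t_j=2^{1-j}s/\kappa$, and let $J=J(x)$ be the smallest positive integer with $t_Jb\le2s$. Set $V_0=0$ and $V_J=x$. For $0<j<J$, let $H_j=h_{t_j}(x)$, and draw the $V_j$ independently with $\mu$-density $v\mapsto e^{H_j-\rho_{t_j}(x-v)}$. Set $H_0=\kappa$, let $\mu_0$ be the point mass at zero, and let $\mu_j=\mu$ for $j\ge1$. With $\omega_j=\mathbb E\rho_{t_j}(x-V_j)$,

$$\omega_j+\mathrm{D_{KL}}(P_{V_j}\|\mu_j)\le H_j,\qquad0\le j<J.\tag{13}$$

For $j>0$ this is an equality. For $j=0$ it follows from $t_0(\kappa\wedge\rho_{t_0}(x))\le s$, which gives $\rho_{t_0}(x)\le\kappa/2$.

For $0<j<J$, we have $t_j\big(b\wedge(H_j-1)_+\big)\le s<t_jb/2$, so $(H_j-1)_+<b/2$. Therefore $H_j\le2b$ for all $j<J$. Comparing the sum with the integral gives

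$$\sum_{0<j<J}t_jH_j\le2\Phi(x,b)+t_0\le4s.\tag{14}$$

For $1\le j\le J$, let $d_j$ be $V_j-V_{j-1}$ clipped coordinatewise to $[-3t_j,3t_j]$. Its mean $\bar d_j=\mathbb Ed_j$ depends only on $x$. Since $3\wedge(v+2w)\le3(1\wedge\max\{v,w\})$ for $v,w\ge0$,

$$\mathbb E\|d_j\|_2^2\le9t_j^2(\omega_j+\omega_{j-1}).\tag{15}$$

**The remainder.** For a coordinate $i$, consider the first $j$ with $|x_i-V_{j,i}|>t_j$.

- If there is none, no link is clipped and $x_i=\sum_ld_{l,i}$.
- If $j\ge1$, the earlier links sum to $V_{j-1,i}$. The remainder is then at most $2t_j+3\sum_{l\ge j}t_l=8t_j$.
- If $j=0$, the remainder is at most $|x_i|+3t_0\le4|x_i|$.

The coordinates of the last kind satisfy
$$\sum_{i:|x_i|>t_0}|x_i|\le t_0\rho_{t_0}(x)+\int_{t_0}^\infty\rho_t(x)\,dt\le N(x,\kappa)\le s.$$
At most $\rho_{t_j}(x-V_j)$ coordinates first fail at level $j$. By Eqs. (13) and (14),

$$\Big\|x-\sum_{j=1}^J\bar d_j\Big\|_1\le4s+8\sum_{0<j<J}t_j\omega_j\le36s.\tag{16}$$

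**The links before the last.** Let $d$ denote $v-v'$ clipped to $[-3t_j,3t_j]$, and define
$$\Xi_j(\epsilon)=\sum_{\pm}\iint\exp\Big(\pm\frac{\langle\epsilon,d\rangle}{3t_j}-\frac{\|d\|_2^2}{18t_j^2}\Big)\mu_j(dv)\,\mu_{j-1}(dv').$$
These variables do not depend on $x$, and $\mathbb E\,\Xi_j\le2$. By Markov's inequality, outside an event of probability $2\delta$ we have $\log\Xi_j\le4\kappa+j$ for all $j\ge1$. Donsker-Varadhan and Eqs. (13)–(15) then give, for all $x$ under consideration,

$$\sum_{0<j<J}|\langle\epsilon,\bar d_j\rangle|\le3\sum_{0<j<J}t_j(H_j+H_{j-1}+4\kappa+j)\le3(4s+3s+8s+4s)=57s.\tag{17}$$

**The last link.** Since $\omega_J=0$, Eq. (15) gives $\|\bar d_J\|_2^2\le18t_J^2b$. Also $14t_Jb\le28s$. By Hoeffding's inequality and Eq. (11),
$$\mathbb P\{|\langle\epsilon,\bar d_J\rangle|>28s,\ r\le b\,|\,X=x\}\le2e^{b+1}e^{-5b}\le6\delta.$$

The three thresholds add up to $121s$, and the exceptional probabilities add up to $10\delta$. This proves Eq. (12). ∎

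We now prove Theorem 1. Put $v=s/\alpha$ and $p=\mathbb P\{\Psi(r^*)>s\}$. Apply Lemma 4 conditionally on $\widetilde Z$ and average. With Eq. (4), this gives $\mathbb Er^*\le I(Z;W)$ and
$$\mathbb P\{|\langle\epsilon,\Delta\rangle|>121v\}\le11p.$$
Since $\Gamma\ge N(\Delta,1)=2\|\Delta\|_2$, we also have $\mathbb P\{\|\Delta\|_2>v\}\le p$.

Draw an independent set $F\subseteq[k]$ that is uniform given its size. Let its size have the law of the number of points that a uniform $k$-subset of $[n]$ has outside $T$. Then
$$T'=\{A_i:i\notin F\}\cup\{A_i':i\in F\}$$
is a uniform $k$-subset given $(Z,W)$. Hence $\mathbb P\{|L(T')|>v\}=\mathbb P\{|\mathcal E'|>s\}\le p$.

Moreover, $L(T)-L(T')=\sum_{i\in F}\epsilon_i\Delta_i$. Let $p_1=\mathbb P\{1\in F\}$ and $p_2=\mathbb P\{1,2\in F\}$. The second moment of this sum over $F$ is
$$p_2\langle\epsilon,\Delta\rangle^2+(p_1-p_2)\|\Delta\|_2^2.$$

Consider the event that $|\langle\epsilon,\Delta\rangle|\le121v$, $\|\Delta\|_2\le v$ and $|L(T)|>245v$. On it the second moment is at most $(122v)^2$, so $|L(T')|>v$ with conditional probability at least $3/4$. The event therefore has probability at most $4p/3$. Altogether, $\mathbb P\{|\mathcal E|>245s\}\le11p+p+4p/3\le14p$. ∎

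## C Proof of Theorem 2

We first construct a coupling that succeeds with constant probability at one level.

**Lemma 5.** *Let $R\ge1$ and $s,\sigma>0$. Suppose that $\nu$-almost every $x$ satisfies*
$$\|x\|_2\le\sigma\qquad\text{and}\qquad\int_0^\infty R\wedge(h_t^\nu(x)-5)_+\,dt\ge s.$$
*Then some coupling of $\epsilon\sim\pi$ and $X\sim\nu$ satisfies*
$$I(\epsilon;X)\le7R\qquad\text{and}\qquad\mathbb P\Big\{\langle\epsilon,X\rangle\ge\frac{s}{4C_1}-3\sigma\Big\}\ge\frac18.$$

*Proof.* **The codebook.** Draw $X^1,\dots,X^K$ independently from $\nu$, where $K=\lceil e^{R+5}\rceil$. Let $\hat\nu$ be their empirical measure. Call an index $l$ good if
$$\int_0^\infty(h_t^{\hat\nu}(X^l)-1)_+\,dt\ge s/2.$$

Condition on $X^l$ and put $f_t=R\wedge(h_t^\nu(X^l)-5)_+$. Whenever $f_t>0$,
$$\mathbb E\big[e^{-h_t^{\hat\nu}(X^l)}\,\big|\,X^l\big]\le\frac1K+e^{-h_t^\nu(X^l)}\le2e^{-f_t-5}.$$
So $h_t^{\hat\nu}(X^l)<f_t+1$ has conditional probability at most $2e^{-4}$. By Markov's inequality, the scales at which this happens carry more than half of $\int f_t\,dt$ with probability at most $4e^{-4}$. Otherwise $l$ is good. Since $16e^{-4}<1/2$, Markov's inequality again shows that, with probability at least $1/2$, at least $3K/4$ indices are good.

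**The assignment.** Given the codebook, couple $\epsilon\sim\pi$ with a uniform index $\iota\in[K]$ so as to maximize $\mathbb E\langle\epsilon,X^\iota\rangle$. For measurability, take the first optimal vertex of the transportation polytope. Each of $\epsilon$ and $\iota$ is separately independent of the codebook. Hence $X=X^\iota$ has law $\nu$, and
$$I(\epsilon;X)\le I(\epsilon;\iota\,|\,X^1,\dots,X^K)\le\log K\le7R.$$

Fix a codebook with at least $3K/4$ good indices. Linear programming duality gives numbers $\psi_l$ such that, almost surely,
$$\langle\epsilon,X^\iota\rangle=\varphi(\epsilon)+\psi_\iota,\qquad\text{where }\varphi(\epsilon)=\max_l\big(\langle\epsilon,X^l\rangle-\psi_l\big).$$
Shift $\psi$ so that $\mathbb E\varphi=0$. Let $\bar\psi$ be a median of $\psi_\iota$, and let $S=\{l:\psi_l\le\bar\psi\}$. Then
$$\mathbb E_\pi\max_{l\in S}\langle\epsilon,X^l\rangle\le\bar\psi.$$

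The empirical measure of $(X^l)_{l\in S}$ is at most $2\hat\nu$, and at least half of $S$ is good. Eq. (9) and Lemma 3 therefore give $\bar\psi\ge s/(4C_1)$.

Flipping $\epsilon_i$ lowers $\varphi$ by at most $2|X^l_i|$, where $l$ attains the maximum. The Efron-Stein inequality thus gives $\operatorname{Var}\varphi\le2\sigma^2$. By Chebyshev's inequality, $\psi_\iota\ge\bar\psi$ and $\varphi\ge-3\sigma$ hold together with probability at least $1/2-2/9>1/4$. Averaging over the codebook finishes the proof. ∎

**Lemma 6.** *Let $X\sim\mu$ and $r\ge0$ be jointly distributed, with $\mathbb Er<\infty$. Some coupling $\mathbb P^*$ of $\pi$ and $\mu$ satisfies $I(\epsilon;X)\le\mathbb Er$ and, for all $s>0$,*
$$\mathbb P^*\{|\langle\epsilon,X\rangle|>s/C\}\ge\frac1C\,\mathbb P\{\Gamma(X,r)>s\}.$$

*Proof.* We construct three couplings, each with information at most $C\,\mathbb Er$, and take $\mathbb P^*$ to be their uniform mixture. Mutual information is convex on couplings with fixed marginals. A further mixture with the independent coupling therefore reduces the information to $\mathbb Er$, at a constant cost in probability.

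Write $G=|\langle\epsilon,X\rangle|$. Call a variable $Y$ *attained* if $\mathbb P\{Y>s\}\le C\,\mathbb P^*\{G>s/C\}$ for all $s>0$. By the union bound, the sum of two attained variables is attained.

Let $\gamma=\Phi(X,r)$. After enlarging the probability space, write $\gamma=\gamma^*(U)$, with $U$ uniform on $(0,1)$ and $\gamma^*$ nonincreasing. Put $J=\lceil\log_2(1/U)\rceil$, so that $\mathbb P\{J=j\}=2^{-j}$ for $j\ge1$.

**First coupling.** Take $\epsilon$ independent of $X$. If $a=\max\{1,a_s(x)\}$ is finite, then $N(x,a+1)>s$. Lemma 1 and Eq. (10) give
$$\pi\{|\langle\epsilon,x\rangle|>c_0s\}\ge c_0e^{-a-1}=c_0e^{-2}\,\mathbb P\{N(x,\eta)>s\}.$$
Thus $N(X,\eta)$ is attained, and so is $N(X,1)$.

**Second coupling.** Let $a=r\wedge\frac{\lambda(X)+J}4$ if this is at least one, and let $a=0$ otherwise. Then
$$\mathbb Ee^a\le\tfrac12\big(\mathbb Ee^{\lambda(X)/2}+\mathbb Ee^{J/2}\big)\le4.$$
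Let $\pi_{x,a}$ be $\pi$ conditioned on $|\langle\epsilon,x\rangle|\ge c_0N(x,a)$, so that $\pi_{x,0}=\pi$. By Lemma 1, $\pi_{x,a}\le e^a\pi/c_0$. Hence $\bar\pi=\mathbb E\pi_{X,a}$ satisfies $\theta\bar\pi\le\pi$ for $\theta=c_0/4$.

With probability $\theta$, draw $\epsilon\sim\pi_{X,a}$. Otherwise draw it independently from $(\pi-\theta\bar\pi)/(1-\theta)$. Then $\epsilon\sim\pi$, and
$$I(\epsilon;X)\le\mathbb E\,\mathrm{D_{KL}}(\pi_{X,a}\|\pi)\le C\,\mathbb Ea\le C\,\mathbb Er.$$
This coupling attains $N(X,a)$. Therefore $Y=N(X,\max\{a,1\})$ is attained. The second term of $\Gamma(X,r)$ is at most $N(X,\eta)+4Y$, so it is attained too. It remains to attain $\gamma$.

**Reduction to dyadic levels.** For $j\ge2$, let $s_j=\gamma^*(2^{1-j})$, so that $\gamma\ge s_j$ on $\{J=j\}$. Suppose that $p=\mathbb P\{\gamma>s\}>0$. The least $j$ with $2^{1-j}<p$ satisfies $j\ge2$, $s_j>s$ and $2^{-j}\ge p/4$. It is thus enough to prove

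$$\mathbb P^*\{G\ge s_j/C\}\ge2^{-j}/C\qquad\text{for all }j\ge2\text{ with }s_j>0.\tag{18}$$

On $\{J=j\}$, define
$$\gamma_1=\mathbf 1_{r\ge1}\int_0^\infty r\wedge(h_t^\mu(X)-j-7)_+\,dt.$$
Use the inequality $(h-1)_+\le(h-c)_++\big(c\wedge(h-1)_+\big)$ with $c=j+7\le5j$. It gives $\gamma\le\gamma_1+\Phi(X,r\wedge5j)$, which also holds trivially when $r<1$. Now apply Lemma 2 at $\max\{1,r\wedge5j\}$. This number is at most $20\max\{a,1\}$ and at most $10(j/2)$. Hence

$$s_j\le\gamma_1+80Y+40M(j/2)\qquad\text{on }\{J=j\}.\tag{19}$$

Let $C_2=\max\{240,24C_1\}$. Two kinds of level are already covered.

- If $M(j/2)\ge s_j/C_2$, Eq. (18) follows from the first coupling. Indeed, Lemma 1 gives $G\ge c_0M(j/2)$ with probability at least $c_0e^{-j/2}/2$.
- If $\mathbb P\{Y\ge s_j/C_2\,|\,J=j\}\ge1/2$, Eq. (18) holds because $Y$ is attained.

**Third coupling.** For each remaining $j$, set $R_j=4\mathbb E[r|J=j]$ and
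$$F_j=\{J=j,\ Y<s_j/C_2,\ r\le R_j\}.$$
Markov's inequality gives $\mathbb P(F_j)\ge2^{-j-2}$. On $F_j$, Eq. (19) gives $\gamma_1\ge s_j/2$, and hence $R_j\ge r\ge1$. We also have $\|X\|_2\le Y/2\le s_j/(2C_2)$ there.

Let $\nu_j$ be the law of $X$ given $F_j$. By Eq. (9), $h_t^{\nu_j}\ge h_t^\mu-j-2$. So Lemma 5 applies to $\nu_j$ with parameters $R_j$, $s_j/2$ and $\sigma=s_j/(2C_2)$.

Use the coupling of Lemma 5 on each of the disjoint events $F_j$, and independent signs elsewhere. The signs are independent of which event occurs, so
$$I(\epsilon;X)\le\sum_j\mathbb P(F_j)\,7R_j\le28\,\mathbb Er.$$
Under this coupling, $G\ge s_j/(16C_1)$ with probability at least $2^{-j-5}$. This proves Eq. (18). ∎

We now prove Theorem 2. For each value of $\widetilde Z$, apply Lemma 6 to the conditional law of $(\Delta,r)$. This gives a triple $(\widetilde Z,\epsilon,\Delta^\circ)$ with $\epsilon$ independent of $\widetilde Z$ and $I(\epsilon;\Delta^\circ|\widetilde Z)\le\mathbb Er$.

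Draw $W^\circ$ from $P_{W|\widetilde Z,\Delta}$ evaluated at $(\widetilde Z,\Delta^\circ)$. Then $(\widetilde Z,W^\circ,\Delta^\circ)$ has the law of $(\widetilde Z,W,\Delta)$. By Eq. (4),
$$I(\widetilde Z,\epsilon;W^\circ)\le I(\widetilde Z;W)+\mathbb Er\le2I(Z;W).$$

Let $T_+$ contain the first entry of $\widetilde Z_i$ when $\epsilon_i=1$ and the second entry otherwise. Let $T_-$ contain the other entries. Both are uniform $k$-subsets. With $L^\circ$ the centered loss vector of $W^\circ$,
$$\langle\epsilon,\Delta^\circ\rangle=L^\circ(T_+)-L^\circ(T_-).$$

Choose one of $T_\pm$ by a fair coin as the smaller side of the split, and order both sides uniformly. This gives a uniform permutation $Z^\circ$ with $I(Z^\circ;W^\circ)\le2I(Z;W)$. With conditional probability at least $1/2$,
$$|\mathcal E(W^\circ,Z^\circ)|\ge\frac\alpha2\,|\langle\epsilon,\Delta^\circ\rangle|.$$

The required algorithm runs $P_{W^\circ|Z^\circ}$ with probability $1/2$, and otherwise outputs an independent draw from $P_W$. By convexity it belongs to $\mathcal A(P_W,I(Z;W))$. Its first branch attains the tail of $\alpha\Gamma$, and its second attains that of $|\mathcal E'|$. A union bound over the two terms of $\Psi(r)$ gives Eq. (7). ∎

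## D Proof of Corollaries 1 and 2

For Corollary 1, integrate Eqs. (5) and (7) against $qs^{q-1}ds$. The resulting factors $245\cdot14^{1/q}$ and $C^{1+1/q}$ are bounded uniformly over $q\ge1$.

For Corollary 2, write $I=I(Z;W)$. The function $\Psi$ is nondecreasing and $\mathbb P\{r^*>I/\delta\}\le\delta$. Hence $\mathbb P\{\Psi(r^*)>Q\}\le2\delta$. Eq. (5) with $s\downarrow Q$ gives the upper bound.

For the converse, assume $Q>0$. After enlarging the space, choose an event $F\subseteq\{\Psi(I/\delta)\ge Q\}$ of probability $\delta$. Apply Theorem 2 with $r=(I/\delta)\mathbf 1_F$ and $s=Q/2$. ∎

## E Proof of Theorem 3

Let $\mathcal B_q$ be the supremum of $\|\langle\epsilon,L\rangle\|_{L^q}$ over couplings of $\mu$ with $n$ uniform signs such that $I(\epsilon;L)\le R$. Integrating Lemmas 4 and 6 gives $\mathfrak F_q/C\le\mathcal B_q\le C\mathfrak F_q$.

To compare signs with splits, take a uniform ordering of $[n]$ and an independent $K\sim\mathrm{Bin}(n,1/2)$. Let $T$ and $S$ consist of the first $k$ and the first $K$ indices, respectively. Then $\epsilon=2\mathbf 1_S-\mathbf 1$ is uniform. If $\sum_ix_i=0$, then $\langle\epsilon,x\rangle=2x(S)$ and

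$$\mathbb E[x(S)|T,K]=\Big(\frac Kk\wedge\frac{n-K}{n-k}\Big)x(T),\qquad\mathbb E[x(T)|S]=\Big(\frac kK\wedge\frac{n-k}{n-K}\Big)x(S),$$

where division by zero gives $+\infty$. The first factor is at least $K(n-K)/n^2$, whose mean is at least $1/8$. The second factor is at least $k/n$.

Given an algorithm in $\mathcal A(P,R)$, generate $\epsilon$ from its set $T$ using this joint law. Data processing and Jensen's inequality give $\|L(T)\|_{L^q}\le4\mathcal B_q$.

Conversely, given an admissible coupling $(\epsilon,L)$, generate $T$ from $\epsilon$, order both sides uniformly, and draw $W$ from $P_{W|L}$. This defines an algorithm in $\mathcal A(P,R)$ with $\|L(T)\|_{L^q}\ge\frac k{2n}\|\langle\epsilon,L\rangle\|_{L^q}$.

Multiply both bounds by $\alpha$, and use $\alpha\le2/k$ and $\alpha k/n=1/\max\{m,u\}$. ∎

## F Proof of Propositions 1 and 2

In both cases we bound $\mathfrak B_2$ and apply Corollary 1. Let $\mathbb Er\le I=I(Z;W)$.

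**Proposition 1.** Given $\widetilde Z$, order the pairs by their smaller index, so that $|\Delta_i|\le Bi^{-\theta}$. Both $\rho_t(\Delta)$ and $h_t(\Delta)$ are at most
$$\int_0^\infty1\wedge\frac{4B^2v^{-2\theta}}{t^2}\,dv\le C_\theta(B/t)^{1/\theta}.$$
Integration over $t$ gives $\Gamma\le C_\theta B(\eta+r)^{1-\theta}$. By Jensen's inequality, $\mathbb E\Gamma^2\le C_\theta B^2(1+I)^{2-2\theta}$. Eq. (3) gives $\mathbb E\mathcal E'^2\le C_\theta B^2\alpha^2$. ∎

**Proposition 2.** By Eqs. (3) and (8) and the tail bound on $\lambda$, the terms of $\Psi$ other than $\alpha\Phi$ have second moment at most $CB^2\alpha$.

Given $\widetilde Z$, the vector $\Delta$ lies within Euclidean distance $2\beta\sqrt k$ of a subspace of dimension at most $d$. Its projection has norm at most $B\sqrt k$. For $t\le\tau=B\sqrt{k/d}$, partition this ball into at most $(3\tau/t)^d$ cells of diameter at most $2t\sqrt d$. Let $p$ be the conditional probability of the cell containing the projection. Restricting the integral in $h_t$ to that cell gives
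$$h_t(\Delta)\le16\beta^2k/t^2+4d+\log(1/p).$$

Since $\mathbb P\{\log(1/p)>d\log(3\tau/t)+v\}\le e^{-v}$,
$$\big\|(h_t(\Delta)-16\beta^2k/t^2)_+\big\|_{L^2}\le6d+d\log(3\tau/t).$$
For $t>\tau$, use $h_t\le4B^2k/t^2$. Minkowski's inequality now yields
$$\|\Phi(\Delta,r)\|_{L^2}\le8\beta\sqrt{kI}+CB\sqrt{kd}.$$
The claim follows from $\alpha^2k\le2\alpha$. ∎
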